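# Robust predictive control barrier functions without terminal conditions for strictly invariant tubes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust predictive control barrier functions (PCBFs) stabilise a safe set by extending a terminal barrier function that must be designed beforehand. We show that this ingredient can be dropped for continuous discrete-time systems with compact constraints and disturbances, provided that the error tube is invariant with some positive margin. On any prescribed sublevel set, and for all but finitely many horizons, the resulting PCBF renders its safe set robustly asymptotically stable and steers the state into it in finite time. For the same tube, this set contains the safe set of every design with a terminal barrier function, and the domain contains that design's domain once the level is large enough. The number of exceptional horizons has an explicit bound, which is sharp up to a factor depending only on the state dimension. A multiobjective variant recovers constraint satisfaction at every horizon above an explicit threshold, even if the solver fails arbitrarily after initialisation. Both bounds are exponential in the dimension in general. For linear systems with convex constraints and an admissible steady state, we give a threshold without such dependence.

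## 1 Introduction

A predictive safety filter accepts an input if a backup trajectory certifies that the constraints can be met afterwards. Predictive control barrier functions (PCBFs) [2] add a recovery mechanism: the smallest constraint relaxation for which such a trajectory exists acts as a Lyapunov function for the safe set. Didier and Zeilinger [1] extended this construction to persistent disturbances by means of a robust positively invariant (RPI) error tube. Their main theorem gives robust asymptotic stability of the safe set. A second theorem gives convergence when the primary objective and the barrier decrease are combined in one optimisation problem.

Both theorems require a known terminal control barrier function (CBF), and the second also requires a terminal controller. One safety certificate must therefore be available before another can be built, and its quality limits the safe set and the domain of attraction. The usual arguments for predictive control without terminal conditions do not apply, since there is no setpoint and the primary cost is arbitrary.

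*Contributions.* We remove the terminal CBF and the terminal controller from both theorems. In exchange, the RPI property must hold with a margin $\rho>0$, which may be arbitrarily small. No equilibrium, nominal controllability or Lipschitz continuity is assumed.

Theorem 1 proves robust asymptotic stability and finite-time recovery on a prescribed sublevel set, for all horizons except at most $M$ of them. The number $M$ is a packing number times a logarithm. For the given tube, the safe set contains the tube around the maximal nominal control invariant set, and hence every safe set obtainable from [1]. For a sufficiently large level, the domain contains any given domain from [1].

Theorem 2 obtains the same guarantees from a single online problem. It also gives an explicit horizon above which the constraints are recovered under arbitrary solver failures, given one feasible initial plan.

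The required horizon can be longer than that of a design with a terminal CBF, and $M$ is in general exponential in the state dimension $n$. Proposition 3 shows that $M$ is sharp up to a factor $4\cdot41^n$. Proposition 1 gives a threshold free of packing numbers for linear systems with convex constraints and an admissible steady state. The margin cannot be omitted (Section 7.1). For tubes without margin, Proposition 2 keeps the terminal CBF of [1], removes the horizon-dependent tightening and obtains a geometric decrease at the same horizon.

*Related work.* The nominal [2], robust [1], approximate [3] and distributed [4] PCBFs all use terminal barrier functions. The variant in [5] has a stable safe set, with convergence to the maximal control invariant set. Other finite-horizon methods weaken the terminal requirement to a known subset of a control invariant set [6] or a known multi-step invariant set [7]. Schemes without terminal conditions such as [8, 9, 10] stabilise an equilibrium through a suitable stage cost. The geometric weights used below follow the increasing weights of [9] and the exponential weights of control barrier-value functions [11].

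The closest precedent for our argument is [12, Theorem 2]. There, for linear systems, an enlarged disturbance set absorbs the gap between two consecutive iterates of Bertsekas' set recursion [13], so that a finite iterate is invariant. We absorb a similar gap in the tube margin, using the free initial nominal state of [14]. Compared with [12], we treat nonlinear systems, compute no sets, obtain a barrier decrease outside the safe set, and bound the number of horizons at which the gap is too large. Executing a stored plan after a solver failure is standard for safety filters [15], and recurrence replaces invariance in [16]. Here the recurrent segment is found within the stored plan itself.

*Notation.* We fix a norm $\|\cdot\|$ on $\mathbb R^n$ with closed unit ball $\mathbb B$, and write $\|x\|_{\mathcal A}$ for the distance from $x$ to a set $\mathcal A$. The symbols $\oplus$ and $\ominus$ denote the Minkowski sum and the Pontryagin difference, and $\varphi^k$ is the $k$-th iterate of a map $\varphi$.

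## 2 Preliminaries and Problem Statement

The system is

$$x_{k+1}=f(x_k,u_k,w_k),\qquad u_k\in\mathcal U\subset\mathbb R^m,\quad w_k\in\mathcal W\subset\mathbb R^n, \tag{1}$$

and its state should lie in $\mathcal X:=\{x\in\mathbb R^n\mid c_x(x)\le0\}$, where $c_x:\mathbb R^n\to\mathbb R^{n_x}$. Violations are measured by

$$c(x):=\max\{0,[c_x(x)]_1,\dots,[c_x(x)]_{n_x}\}.$$

**Assumption 1.** The functions $f$ and $c_x$ are continuous. The sets $\mathcal U$, $\mathcal W\ni0$ and $\{x\mid c(x)\le s\}$, $s\ge0$, are compact.

**Assumption 2 (tube with margin $\rho\ge0$).** A non-empty compact set $\mathcal E$ and a continuous map $\kappa:\mathbb R^n\to\mathbb R^m$ are given. The sets $\mathcal V:=\mathcal U\ominus\kappa(\mathcal E)$ and $\mathcal Z:=\mathcal X\ominus\mathcal E$ are non-empty, and

$$f(z+e,v+\kappa(e),w)-f(z,v,0)+d\in\mathcal E \tag{2}$$

for all $z\in\mathbb R^n$, $e\in\mathcal E$, $v\in\mathcal V$, $w\in\mathcal W$ and $d\in\rho\mathbb B$.

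For $\rho=0$, (2) is the RPI condition of [1]. A positive margin is often easy to obtain. If the error satisfies $\|e^+\|\le a\|e\|+\bar w$ with $a<1$, then every ball of radius $r>\bar w/(1-a)$ has margin $(1-a)r-\bar w$. For additive disturbances, every RPI set has a positive margin with respect to any compact subset of the interior of $\mathcal W$.

The worst violation over a tube cross-section is

$$\ell(z):=\max_{e\in\mathcal E}c(z+e).$$

This function is continuous, has compact sublevel sets and vanishes exactly on $\mathcal Z$. The set $\mathcal V$ is compact.

An *exact plan* is a finite or infinite sequence with $v_i\in\mathcal V$ and $z_{i+1}=f(z_i,v_i,0)$. Its length is its number of inputs. Let $\mathcal K$ be the set of initial states of infinite exact plans with $\ell(z_i)=0$ for all $i$. This is the maximal nominal control invariant subset of $\mathcal Z$. Let $\mathcal R$ be the set of initial states of infinite exact plans with $\ell(z_i)\to0$.

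**Definition 1.** A compact set $\mathcal S$ is *robustly asymptotically stable* within a neighbourhood $\mathcal D$ if the closed-loop trajectories with $x_0\in\mathcal D$ and $w_k\in\mathcal W$ have two properties. They all satisfy $\|x_k\|_{\mathcal S}\to0$. For each $\epsilon>0$ there is $\epsilon'>0$ such that, for all of them, $\|x_0\|_{\mathcal S}<\epsilon'$ implies $\|x_k\|_{\mathcal S}<\epsilon$ for every $k$.

Our goal is to stabilise a set between $\mathcal K\oplus\mathcal E$ and $\mathcal X$ without knowing any point of $\mathcal K$. The remaining freedom is spent on a primary cost $J(\boldsymbol z,\boldsymbol v,p_k)$ with an arbitrary parameter sequence $p_k$. Optimality with respect to $J$ is never used in the proofs.

## 3 Preliminaries on Robust Predictive Control Barrier Functions

We recall the design in [1] for later comparison. Given a horizon $\bar N\ge2$, a weight $\alpha_f>0$ and tightenings $0=\Delta_0<\dots<\Delta_{\bar N-1}$, let

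$$h_{\rm PB}(x):=\min\ \alpha_f\xi_{\bar N}+\sum_{i=0}^{\bar N-1}\|\xi_i\|. \tag{3}$$

The minimum is over non-negative slacks and exact plans of length $\bar N$ such that $x\in z_0\oplus\mathcal E$, $h_f(z_{\bar N})\le\xi_{\bar N}$, and $c_x(z_i+e)\le\xi_i-\Delta_i\mathbf 1$ for all $e\in\mathcal E$ and $i<\bar N$.

**Assumption 3 (terminal CBF).** The function $h_f:\mathbb R^n\to\mathbb R$ is continuous, and $\mathcal D_f:=\{h_f\le\gamma_f\}$ is compact for some $\gamma_f>0$. The set $\mathcal S_f:=\{h_f\le0\}$ is non-empty, and $c_x\le-\Delta_{\bar N-1}\mathbf 1$ on $\mathcal S_f\oplus\mathcal E$. There is a continuous $\Delta h_f:\mathcal D_f\to\mathbb R$, positive outside $\mathcal S_f$, such that every $z\in\mathcal D_f$ has a successor $z^+=f(z,v,0)$, $v\in\mathcal V$, with

$$h_f(z^+)\le h_f(z)-\Delta h_f(z)\ \text{ if }z\notin\mathcal S_f,\qquad h_f(z^+)\le0\ \text{ if }z\in\mathcal S_f.$$

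Theorem 1 of [1] states that $\mathcal S_{\rm PB}:=\{h_{\rm PB}=0\}$ is robustly asymptotically stable within $\mathcal D_{\rm PB}:=\{h_{\rm PB}\le\alpha_f\gamma_f\}$. It builds on [2, Theorem III.6], which takes $h_f$ continuous on $\mathbb R^n$ and $\alpha_f$ sufficiently large. We use neither theorem, only two elementary facts.

**(F1)** There is a constant $\bar\ell\ge\max_{\mathcal D_f}\ell$ such that every $x\in\mathcal D_{\rm PB}$ has an exact plan with $x\in z_0\oplus\mathcal E$, $z_{\bar N}\in\mathcal D_f$ and $\ell(z_i)\le\bar\ell$ for all $i$. For $x\in\mathcal S_{\rm PB}$, there is such a plan that stays in $\mathcal Z$ and ends in $\mathcal S_f$. This holds because the cost in (3) bounds every slack.

**(F2)** There is $s_0\in(0,\gamma_f]$ with $\ell=0$ on $\{h_f\le s_0\}$. Indeed, $\Delta_{\bar N-1}>0$ makes $\ell$ vanish on an open neighbourhood of $\mathcal S_f$, and $h_f$ is bounded away from zero on the rest of the compact set $\mathcal D_f$.

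## 4 Terminal-Free Robust Predictive Control Barrier Function

In this section and the next, $\rho>0$. Choose rates $0<\lambda<\mu<1$ and a tolerance $\sigma\in[0,\rho)$, and set $\theta:=\mu/\lambda$ and $\delta:=\rho-\sigma$. Then choose $\eta>0$ such that

$$\ell(z)\le\frac{\eta}{\theta-1}\quad\Longrightarrow\quad\|z\|_{\mathcal Z}\le\delta. \tag{4}$$

Every sufficiently small $\eta$ satisfies (4), because the nested compact sets $\{z\mid\ell(z)\le s,\ \|z\|_{\mathcal Z}\ge\delta\}$, $s>0$, have empty intersection.

The proposed PCBF is

$$h_N(x):=\min_{\boldsymbol z,\boldsymbol v,\xi}\ \xi \tag{5a}$$

subject to

$$x\in z_0\oplus\mathcal E,\qquad c(x)\le\xi, \tag{5b}$$

$$v_i\in\mathcal V,\qquad\|z_{i+1}-f(z_i,v_i,0)\|\le\sigma,\qquad i=0,\dots,N-1, \tag{5c}$$

$$\ell(z_i)\le\lambda^i(\xi+\eta),\qquad i=0,\dots,N. \tag{5d}$$

The problem has one scalar slack and no terminal ingredient. For $\sigma=0$ it uses the exact nominal dynamics, as in (3). For $\sigma>0$, part of the margin is available to the optimiser.

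For a level $\gamma>0$, define

$$\mathcal S_N:=\{h_N=0\},\qquad\mathcal D_N:=\{h_N\le\gamma\},\qquad\varphi(\xi):=\max\{0,\mu(\xi+\eta)-\eta\}.$$

The function $h_N$ does not depend on $\gamma$. For $\xi\ge0$, the map $\varphi$ is non-decreasing and satisfies $\varphi(\xi)\le\mu\xi$ and

$$\varphi^k(\xi)=\max\{0,\mu^k(\xi+\eta)-\eta\}. \tag{6}$$

Let $P(s)$ be the largest number of points of $\{\ell\le s\}$ with pairwise distances greater than $\delta$. It is finite by compactness. Put

$$L:=\left\lceil\frac{\log(1+\gamma/\eta)}{\log\theta}\right\rceil,\qquad M:=L\,P\big(\lambda(\gamma+\eta)\big).$$

Once the tube and its margin are given, $M$ does not depend on $f$.

> **Algorithm 1** Terminal-free robust PCBF
>
> For $k\ge0$:
> 1. Measure $x_k$, obtain $p_k$ and compute $h_N(x_k)$.
> 2. Optimise $J$ subject to (5b)–(5d), with $x=x_k$ and $\xi=h_N(x_k)$.
> 3. Apply $u_k=v_0+\kappa(x_k-z_0)$.

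**Theorem 1.** *Let Assumptions 1 and 2 hold with $\rho>0$, choose the parameters as above, and let $\gamma>0$.*

*(a) For every $N\ge1$, the minimum in (5) exists for all $x$, the function $h_N$ is continuous, and the sets $\mathcal S_N\subseteq\mathcal X$ and $\mathcal D_N$ are compact.*

*(b) For all $N\ge1$ with at most $M$ exceptions, every trajectory of Algorithm 1 with $x_0\in\mathcal D_N$ satisfies $u_k\in\mathcal U$ and*

$$h_N(x_{k+1})\le\varphi(h_N(x_k)). \tag{7}$$

*For these horizons, $\mathcal S_N$ is robustly asymptotically stable within $\mathcal D_N$, and*

$$x_k\in\mathcal S_N\quad\text{for all }k\ge\frac{\log(1+h_N(x_0)/\eta)}{\log(1/\mu)}.$$

*(c) For every $N$, $\mathcal K\oplus\mathcal E\subseteq\mathcal S_N$. If $\sigma>0$ and $\mathcal C\subseteq\mathcal R\oplus\mathcal E$ is compact, then there is a level $\gamma$ such that $\mathcal C\subseteq\mathcal D_N$ for every $N$.*

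*(d) Consider any design (3) with the same $\mathcal E$ and $\kappa$ that satisfies Assumption 3. Then $\mathcal S_{\rm PB}\subseteq\mathcal S_N$ for every $N$, and there is a level $\gamma$ such that $\mathcal D_{\rm PB}\subseteq\mathcal D_N$ for every $N$.*

*Proof.* Shifting a feasible solution leaves a prediction that is one step too short, and there is no terminal controller to extend it. We show that, for most horizons, a prediction of full length starts close to the shifted one. The margin then allows the tube to be centred on this new prediction.

*1) Continuity and compactness.* Call a sequence satisfying (5c) a *plan*, and call $\sup_i\lambda^{-i}\ell(z_i)$ its *level*. For $N\ge0$, let $g_N(z)$ be the least level of a plan of length $N$ starting at $z$.

Write $z_{i+1}=f(z_i,v_i,0)+d_i$. The level is then a continuous function of $(z,\boldsymbol v,\boldsymbol d)$, and $(\boldsymbol v,\boldsymbol d)$ ranges over the fixed compact set $(\mathcal V\times\sigma\mathbb B)^N$. Hence the least level is attained and $g_N$ is continuous. Truncating plans shows that $\ell=g_0\le g_1\le g_2\le\cdots$. Moreover,

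$$h_N(x)=\max\Big\{c(x),\ \min_{e\in\mathcal E}g_N(x-e)-\eta\Big\}. \tag{8}$$

Thus $h_N$ is continuous and $h_N\ge c$, which proves (a).

*2) Use of the margin.* Suppose that $x\in z\oplus\mathcal E$, $v\in\mathcal V$ and $\|z^+-f(z,v,0)\|\le\sigma$. Then $u:=v+\kappa(x-z)\in\mathcal U$. Let $x^+=f(x,u,w)$ with $w\in\mathcal W$. Applying (2) with $d=f(z,v,0)-y$ gives

$$x^+\in y\oplus\mathcal E\quad\text{whenever }\|y-z^+\|\le\delta. \tag{9}$$

We claim that, for $\xi\ge0$,

$$\ell(z^+)\le\lambda(\xi+\eta)\quad\Longrightarrow\quad c(x^+)\le\varphi(\xi). \tag{10}$$

Let $s=\xi+\eta$. If $\lambda s\le\eta/(\theta-1)$, then (4) allows the choice $y\in\mathcal Z$ in (9), so $c(x^+)=0$. Otherwise the choice $y=z^+$ gives

$$c(x^+)\le\lambda s=\mu s-(\theta-1)\lambda s\le\mu s-\eta.$$

*3) Counting exceptional horizons.* For an integer $q\ge1$, call a horizon $N\ge q$ *$q$-regular* if, for all $s\in[\eta,\gamma+\eta]$ and all $z$,

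$$g_{N-q}(z)\le\lambda s\quad\Longrightarrow\quad g_N(y)\le\mu s\ \text{ for some }y\in z\oplus\delta\mathbb B. \tag{11}$$

We show that at most $qM$ horizons $N\ge q$ are not $q$-regular. The case $q>1$ is needed in Section 5.

For each such $N$, choose a pair $(z^{(N)},s^{(N)})$ violating (11). Since $\ell\le g_{N-q}$, the point $z^{(N)}$ lies in $\{\ell\le\lambda(\gamma+\eta)\}$. The $L$ intervals $[\eta\theta^j,\eta\theta^{j+1}]$, $0\le j<L$, cover $[\eta,\gamma+\eta]$. Sort the horizons into $qL$ classes according to their residue modulo $q$ and an interval containing $s^{(N)}$.

Let $N<N'$ belong to the same class. Then $N\le N'-q$ and $s^{(N')}\le\theta s^{(N)}$, so

$$g_N(z^{(N')})\le g_{N'-q}(z^{(N')})\le\lambda s^{(N')}\le\mu s^{(N)}.$$

Because $(z^{(N)},s^{(N)})$ violates (11), this forces $\|z^{(N')}-z^{(N)}\|>\delta$. Each class therefore has at most $P(\lambda(\gamma+\eta))$ members, and the bound $qM$ follows.

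*4) Decrease.* In the situation of Part 2), let $N$ be $q$-regular and let $\xi\in[0,\gamma]$. Then

$$g_{N-q}(z^+)\le\lambda(\xi+\eta)\quad\Longrightarrow\quad h_N(x^+)\le\varphi(\xi). \tag{12}$$

Indeed, (10) bounds the first term in (8). For the second term, (11) provides $y$ within distance $\delta$ of $z^+$ with $g_N(y)-\eta\le\varphi(\xi)$, and $x^+\in y\oplus\mathcal E$ by (9).

For any feasible point of (5), the tail $(z_1,\dots,z_N)$ has level at most $\lambda(\xi+\eta)$. If $N$ is 1-regular, (12) with $z^+=z_1$ therefore gives (7) whenever $x_k\in\mathcal D_N$. In particular, $x_{k+1}\in\mathcal D_N$, so (7) holds for all $k$.

*5) Stability and finite-time recovery.* The recovery time follows from (6) and (7). In particular, $\mathcal S_N$ is non-empty whenever $\mathcal D_N$ is. Given $\epsilon>0$, continuity provides a lower bound $h^-\in(0,\gamma]$ for $h_N$ on the compact set $\{x\in\mathcal D_N\mid\|x\|_{\mathcal S_N}\ge\epsilon\}$. The open set $\{h_N<h^-\}$ contains the compact set $\mathcal S_N$, and hence an $\epsilon'$-neighbourhood of it. This open set is invariant by (7), and all its points satisfy $\|x\|_{\mathcal S_N}<\epsilon$. This proves (b).

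*6) Size of the safe set and the domain.* If $x\in z\oplus\mathcal E$, then $c(x)\le\ell(z)$. By (8), the level of any infinite plan from $z$ therefore bounds $h_N(x)$ for every $N$. This gives $\mathcal K\oplus\mathcal E\subseteq\mathcal S_N$.

Now let $\sigma>0$ and $x=z_0+e$ with $z_0\in\mathcal R$ and $e\in\mathcal E$. Take an infinite exact plan from $z_0$ with $\ell(z_i)\to0$. Its states are bounded. A diagonal argument yields indices $i_j\to\infty$ such that $z_{i_j}\to y$ and such that $v_{i_j+t}$ converges in $\mathcal V$ for each $t\ge0$. By continuity, the limiting inputs keep $\ell$ equal to zero along the exact plan from $y$. Hence $y\in\mathcal K$.

Fix $t\ge1$ with $\|z_t-y\|<\sigma$. For all $z_0'$ in a small compact neighbourhood of $z_0$, the inputs $v_0,\dots,v_{t-1}$ produce an exact plan with $\|z_t'-y\|\le\sigma$. Replace $z_t'$ by $y$ and continue in $\mathcal K$. The resulting infinite plan has level $\max_{i<t}\lambda^{-i}\ell(z_i')$, which is bounded on this neighbourhood. Thus $\sup_Nh_N$ is bounded near $x$. Finitely many such neighbourhoods cover $\mathcal C$, which proves (c).

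*7) Comparison with (3).* Fact (F1) and the control invariance of $\mathcal S_f\subseteq\mathcal Z$ give $\mathcal S_{\rm PB}\subseteq\mathcal K\oplus\mathcal E\subseteq\mathcal S_N$.

For $x\in\mathcal D_{\rm PB}$, extend the plan in (F1) indefinitely by the successors from Assumption 3. Along the extension, $\max\{0,h_f\}$ never increases. While $h_f>s_0$, it follows from compactness that $h_f$ drops by at least some $m_0>0$ per step, with $m_0$ independent of $x$. By (F2), $\ell(z_i)=0$ for all $i\ge t:=\bar N+\lceil\gamma_f/m_0\rceil$. Hence $h_N(x)\le\lambda^{-t}\bar\ell$ for every $N$, which proves (d). ∎

Since there are only finitely many exceptions, Theorem 1(b) applies to all sufficiently long horizons. It also applies to at least one of any $M+1$ given horizons. In the linear case an explicit threshold follows from the familiar device of taking convex combinations of trajectories.

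**Proposition 1.** *In the setting of Theorem 1, let $f(z,v,0)=Az+Bv$, and let $\mathcal U$ and the components of $c_x$ be convex. Suppose that there are a non-empty convex set $\Omega\subseteq\mathcal Z$ and a number $r>0$ such that*

$$\forall\zeta\in\Omega,\ b\in r\mathbb B\quad\exists v\in\mathcal V,\ d\in\sigma\mathbb B:\quad A\zeta+Bv+d+b\in\Omega. \tag{13}$$

*Let $R\ge\delta$ bound the diameter of $\{\ell\le\lambda(\gamma+\eta)\}$, and set*

$$N_0:=\left\lceil\frac{\log(R/\delta)}{\log(1+r/R)}\right\rceil.$$

*Then every $N\ge N_0+q$ is $q$-regular. In particular, the conclusions of Theorem 1(b) hold for every $N>N_0$.*

The controller does not use $\Omega$. If $\sigma>0$, any steady state $(z_s,v_s)\in\mathcal Z\times\mathcal V$ gives (13) with $\Omega=\{z_s\}$ and $r=\sigma$. If $(A,B)$ is stabilisable and the steady state is interior, a small contractive ellipsoid gives (13) also for $\sigma=0$.

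*Proof.* The set $\mathcal V$ and the function $\ell$ are convex. Take a plan $(z_i,v_i)$ of length $N-q\ge N_0$ and level at most $\lambda s$, where $s\le\gamma+\eta$. Set $\beta_i:=\min\{1,(\delta/R)(1+r/R)^i\}$ and fix $\zeta_0\in\Omega$. For $i<N_0$, the vector

$$b_i:=(\beta_{i+1}/\beta_i-1)(z_{i+1}-\zeta_0)$$

lies in $r\mathbb B$. Given $\zeta_i\in\Omega$, use (13) to choose $v_i'$ and $d_i'$ with $\zeta_i':=A\zeta_i+Bv_i'+d_i'+b_i\in\Omega$, and put

$$\zeta_{i+1}:=\frac{\beta_i}{\beta_{i+1}}\zeta_i'+\Big(1-\frac{\beta_i}{\beta_{i+1}}\Big)\zeta_0\in\Omega.$$

The points $y_i:=(1-\beta_i)z_i+\beta_i\zeta_i$ satisfy

$$y_{i+1}=(1-\beta_i)z_{i+1}+\beta_i(A\zeta_i+Bv_i'+d_i').$$

They therefore form a plan with inputs $(1-\beta_i)v_i+\beta_iv_i'$. Convexity gives $\ell(y_i)\le\ell(z_i)$, and $\|y_0-z_0\|\le\beta_0R=\delta$. Since $\beta_{N_0}=1$, we have $y_{N_0}\in\Omega$, and (13) with $b=0$ extends the plan indefinitely within $\Omega$. Thus $g_N(y_0)\le\lambda s\le\mu s$. ∎

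## 5 Terminal-Free Multiobjective Predictive Control Barrier Function

Following [1], we now replace the slack minimisation by a decrease constraint. The problem at time $k$ is

$$\min_{\boldsymbol z,\boldsymbol v,\xi}\ J(\boldsymbol z,\boldsymbol v,p_k)\quad\text{s.t. (5b)–(5d) with }x=x_k,\quad\xi\le\bar\xi_k, \tag{14}$$

where $\bar\xi_k$ is obtained by applying $\varphi$ to the previous slack. The rate $\mu$ sets the trade-off between recovery speed and the primary objective.

In [1], the terminal controller supplies an explicit feasible point at each step. Condition (11) only asserts that one exists, and a local solver may fail to find it. We therefore extract a fallback from the last accepted plan. Let

$$T:=\left\lceil\frac{\log(1+\gamma/\eta)}{\log(1/\lambda)}\right\rceil,\qquad Q:=T+P(\eta).$$

Suppose that $N\ge Q$ and that a plan satisfies (5d) with $\xi\le\gamma$. Its $P(\eta)+1$ states $z_T,\dots,z_Q$ then lie in $\{\ell\le\eta\}$. Hence it has a *return pair* of indices

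$$T\le a<b\le Q,\qquad\|z_a-z_b\|\le\delta, \tag{15}$$

which can be found by comparing distances.

> **Algorithm 2** Terminal-free multiobjective PCBF
>
> Store the plan of a feasible point of (5) at $x_0$ with slack $\bar\xi_0\le\gamma$, and set $i\leftarrow0$. For $k\ge0$:
> 1. Measure $x_k$, obtain $p_k$ and call a solver on (14).
> 2. If it returns a feasible point $(\boldsymbol z,\boldsymbol v,\xi)$, store this plan and set $i\leftarrow0$, $\xi_k\leftarrow\xi$. Otherwise set $\xi_k\leftarrow\bar\xi_k$.
> 3. Apply $u_k=v_i+\kappa(x_k-z_i)$, using the stored plan.
> 4. Set $\bar\xi_{k+1}\leftarrow\varphi(\xi_k)$ and $i\leftarrow i+1$.
> 5. If $N\ge Q$ and $i=b$, where $(a,b)$ is a fixed return pair of the stored plan, set $i\leftarrow a$.

**Theorem 2.** *Let Assumptions 1 and 2 hold with $\rho>0$, and apply Algorithm 2 with any disturbances $w_k\in\mathcal W$.*

*(a) Suppose that the solver returns a feasible point whenever one exists. For all $N\ge1$ with at most $M$ exceptions, (14) is feasible at every time, $u_k\in\mathcal U$ and*

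$$h_N(x_k)\le\varphi^k(\bar\xi_0). \tag{16}$$

*(b) For every $N\ge Q$ and every pattern of solver failures, $u_k\in\mathcal U$ and $c(x_k)\le\varphi^k(\bar\xi_0)$. In particular, $x_k\in\mathcal X$ for all $k\ge\log(1+\bar\xi_0/\eta)/\log(1/\mu)$.*

*(c) For all $N\ge Q$ with at most $QM$ exceptions, (16) holds for every pattern of solver failures.*

*In cases (a) and (c), the state enters $\mathcal S_N$ in finite time and stays there. If the initialisation is $\bar\xi_0=h_N(x_0)$, then $\mathcal S_N$ is also robustly asymptotically stable within $\mathcal D_N$ in these two cases.*

*Proof.* Monotonicity of $\varphi$ gives $\xi_k\le\bar\xi_k\le\varphi^k(\bar\xi_0)\le\gamma$.

*1) Recursive feasibility.* Problem (14) is feasible exactly when $h_N(x_k)\le\bar\xi_k$, which holds at $k=0$. Let $N$ be 1-regular. If a feasible point is applied at time $k$, then (12) gives $h_N(x_{k+1})\le\varphi(\xi_k)=\bar\xi_{k+1}$. Induction and the count of exceptional horizons prove (a).

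*2) Validity of the stored plan.* Let $N\ge Q$. We claim that, whenever Step 3 is executed, $i<b$ and

$$x_k\in z_i\oplus\mathcal E,\qquad\ell(z_j)\le\lambda^{j-i}(\xi_k+\eta)\quad\text{for }i\le j\le N. \tag{17}$$

This is true at $k=0$ and whenever a new plan has just been accepted. Assume it at time $k$, and suppose that the solver fails at time $k+1$. Then

$$\xi_{k+1}+\eta=\max\{\eta,\mu(\xi_k+\eta)\}\ge\lambda(\xi_k+\eta).$$

If $i+1<b$, this inequality and (9) with $y=z^+=z_{i+1}$ give (17) for the new index $i+1$.

If $i+1=b$, the new index is $a<b$. By (9) and (15), $x_{k+1}\in z_a\oplus\mathcal E$. The stored plan was accepted with a slack of at most $\gamma$. Since $a\ge T$, it satisfies

$$\ell(z_j)\le\lambda^j(\gamma+\eta)\le\lambda^{j-a}\eta\quad\text{for }a\le j\le N.$$

Hence (17) holds in this case too.

*3) Recovery and stability.* By (17), $u_k\in\mathcal U$ and $\ell(z_{i+1})\le\lambda(\xi_k+\eta)$. Then (10) gives $c(x_{k+1})\le\varphi(\xi_k)$. Together with $c(x_0)\le\bar\xi_0$, this proves (b).

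Since $i+1\le b\le Q$, the tail starting at $z_{i+1}$ has length at least $N-Q$. Thus (17) yields $g_{N-Q}(z_{i+1})\le\lambda(\xi_k+\eta)$. If $N$ is $Q$-regular, (12) gives $h_N(x_{k+1})\le\varphi(\xi_k)$. At most $QM$ horizons are not $Q$-regular, which proves (c).

Finite-time convergence follows from (6) and (16). If $\bar\xi_0=h_N(x_0)$, then (16) gives $h_N(x_k)\le h_N(x_0)$, and Part 5) of the proof of Theorem 1 gives stability. ∎

**Remark 1.** The proof of (b) uses $N\ge Q$ only to obtain a return pair. For a shorter horizon, one may accept only plans that have indices $T\le a<b\le N$ with $\|z_a-z_b\|\le\delta$, including at initialisation, and use these indices in Step 5. Conclusion (b) then holds with the same proof.

## 6 Tubes without Margin

If $\rho=0$ and a terminal CBF is available, geometric weights still remove the tightenings $\Delta_i$ from the optimisation problem. Let $H:=\max\{0,h_f\}$. Given $\alpha>0$ and a function $\psi$, assign to each exact plan of length $\bar N$ the *value*

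$$\max\Big\{\alpha\,\psi(H(z_{\bar N})),\ \max_{i<\bar N}\lambda^{-i}\ell(z_i)\Big\}.$$

Let $\hat h(x)$ be the least value of such a plan with $x\in z_0\oplus\mathcal E$.

**Proposition 2.** *Let Assumptions 1–3 hold, with $\rho=0$ allowed, and let $0<\lambda\le\mu<1$. There is an increasing homeomorphism $\psi$ of $[0,\infty)$ such that, for all sufficiently large $\alpha$, the function $\hat h$ is continuous and*

$$\mathcal S_{\rm PB}\subseteq\{\hat h=0\}\subseteq\mathcal X,\qquad\mathcal D_{\rm PB}\subseteq\{\hat h\le\alpha\}.$$

*Let $\hat h(x_0)\le\alpha$. Start with a plan of least value, and at each later step choose any exact plan with $x_k\in z_0\oplus\mathcal E$ whose value is at most $\mu$ times the previous one. Under $u_k=v_0+\kappa(x_k-z_0)$, this choice is always possible, $\hat h(x_k)\le\mu^k\hat h(x_0)$, and $\{\hat h=0\}$ is robustly asymptotically stable within $\{\hat h\le\alpha\}$.*

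*Proof.* *1) Rescaling.* We use a standard rescaling of Lyapunov functions. On $\mathcal D_f$, the function $\omega:=\min\{H,\max\{0,\Delta h_f\}\}$ is continuous and vanishes exactly on $\mathcal S_f$. The successors in Assumption 3 satisfy $H(z^+)\le H(z)-\omega(z)$. Define

$$\chi(s):=s-\tfrac12\min_{z\in\mathcal D_f}\big(\omega(z)+|s-H(z)|\big).$$

The minimum is 1-Lipschitz in $s$, zero at $s=0$ and positive for $s>0$. Hence $\chi$ is an increasing homeomorphism of $[0,\infty)$ with $\chi(s)<s$ for $s>0$, and $H(z^+)\le\chi(H(z))$.

Since $\chi$ has no positive fixed point, the intervals $[\chi^{j+1}(\gamma_f),\chi^j(\gamma_f)]$, $j\in\mathbb Z$, cover $(0,\infty)$. Let $\psi$ map $[\chi(\gamma_f),\gamma_f]$ affinely and increasingly onto $[\lambda,1]$, and extend it by $\psi\circ\chi=\lambda\psi$ and $\psi(0)=0$. Then $\psi(\gamma_f)=1$ and $\psi(H(z^+))\le\lambda\psi(H(z))$ on $\mathcal D_f$.

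*2) Inclusions.* Take $\alpha>\lambda^{-\bar N}\bar\ell/\psi(s_0)$. Continuity of $\hat h$ follows as in Part 1) of the proof of Theorem 1. The inclusions follow from (F1), $\psi(s_0)\le1$ and $\hat h\ge c$.

*3) Decrease.* By (F2) and the choice of $\alpha$, we have $\lambda^{-\bar N}\ell\le\alpha\,\psi\circ H$ on $\mathcal D_f$. A plan of value $t\le\alpha$ ends in $\mathcal D_f$. Shifting it and appending $z_{\bar N}^+$ therefore gives a plan of value at most $\lambda t$. By (2), the next state lies in the first cross-section of this plan. Induction gives feasibility and the bound on $\hat h(x_k)$. Stability follows as in Part 5) of the proof of Theorem 1. ∎

## 7 Analytical Examples

### 7.1 An unstable system and the role of the margin

Consider $x_{k+1}=2x_k+u_k+w_k$ with $|u_k|\le3$, $|w_k|\le1$ and $c_x(x)=|x|-5$. If $w_k=1$, then $x_{k+1}-2\ge2(x_k-2)$ for every admissible input. By symmetry, the disturbance can drive every state outside $[-2,2]$ to infinity.

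For $\rho\in[0,1/2]$, Assumption 2 holds with $\kappa(e)=-2e$ and $\mathcal E=[-1-\rho,1+\rho]$. This gives

$$\mathcal V=\mathcal K=[-1+2\rho,1-2\rho],\qquad\ell(z)=\max\{0,|z|-4+\rho\},\qquad\mathcal K\oplus\mathcal E=[-2+\rho,2-\rho].$$

For $\rho=0$, every neighbourhood of $\mathcal K\oplus\mathcal E$ contains states that can be driven to infinity. No controller can then make a compact superset of $\mathcal K\oplus\mathcal E$ robustly stable. The combination of Theorem 1(b) and (c) is thus impossible in general without a margin.

For $\rho>0$, take $\sigma=0$, $\lambda=1/2$, $\mu=3/4$ and $\eta=\rho/2$, so that (4) holds. If $t:=\|z\|_{\mathcal K}>0$, every plan from $z$ satisfies $|z_i|\ge1-2\rho+2^it$. Hence $g_{N-1}(z)\le\lambda(\gamma+\eta)$ implies

$$\|z\|_{\mathcal K}\le2^{1-N}\big(3+\rho+2^{-N}(\gamma+\eta)\big).$$

The horizon is 1-regular once the right-hand side is at most $\rho$. For $\rho=0.01$ and $\gamma=1000$, this holds for all $N\ge10$. The stabilised set then satisfies $[-1.99,1.99]\subseteq\mathcal S_N\subseteq[-2,2]$.

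### 7.2 A system with many exceptional horizons

The next construction shows that both factors of $M$ are needed. It also shows that the count in Theorem 1(b) cannot be replaced by a threshold independent of $f$.

**Proposition 3.** *Use the maximum norm on $\mathbb R^n$. Let $\rho=1$, $\sigma\in[0,1/2]$, $0<\lambda\le\mu^2<1$, $0<\eta\le(\theta-1)/2$ and $\gamma>0$. For every integer $\nu\ge\max\{2,4\lambda(\gamma+\eta)\}$, there are constraints, a disturbance set and a tube with the following property. For every $N^*$, there are dynamics satisfying Assumptions 1 and 2, with $\mathcal K\ne\emptyset$, and at least*

$$(\nu^n-1)\,T\ \ge\ \frac{M}{4\cdot41^n}$$

*horizons $N\ge N^*$ at which some $x\in\mathcal D_N\setminus\mathcal S_N$ satisfies $h_N(f(x,u,0))\ge h_N(x)$ for all $u\in\mathcal U$.*

*Proof.* *1) Constraints and tube.* Let $\mathcal G:=\{0,20,\dots,20(\nu-1)\}^n$, and set

$$c_x(x):=\|x\|_{\mathcal G}-4,\qquad\mathcal W:=\mathbb B,\qquad\mathcal U=\mathcal E:=4\mathbb B,\qquad\kappa(e):=-e.$$

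Then $\mathcal V=\{0\}$. Let $f(x,u,w):=x+F(x)+u+w$, where $F$ is continuous and $\|F\|\le1$. The next error is $F(z+e)-F(z)+w\in3\mathbb B$, so (2) holds with $\rho=1$.

For $y\in\mathcal G$ and $\|z-y\|\le6$, we have $\ell(z)=\|z-y\|$. If $\ell(z)\le s<6$, the connected set $z\oplus\mathcal E$ lies in one of the disjoint cubes $y\oplus(4+s)\mathbb B$, so $\|z\|_{\mathcal G}\le s$. Hence $\mathcal Z=\mathcal G$, and (4) holds because $\delta\ge1/2$.

*2) Dynamics.* Assign pairwise disjoint blocks of horizons $\{N_y,\dots,N_y+T-1\}$ to the points $y\in\mathcal G\setminus\{0\}$. Take $N_y\ge\max\{16,N^*\}$ so large that

$$\epsilon_y:=(\gamma+\eta)\lambda^{N_y+T-1}\le\tfrac12.$$

Let $\bar y:=y+(\sigma+\epsilon_y)\mathrm e_1$, where $\mathrm e_1$ is the first unit vector. The cubes $\bar y\oplus8\mathbb B$ are disjoint and do not contain the origin. On each of them define

$$F(x):=\frac{\bar y-x}{\max\{1,\|\bar y-x\|\}}.$$

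Set $F(0):=0$, so that $0\in\mathcal K$. By Tietze's theorem, each component of $F$ extends continuously to $\mathbb R^n$ with values in $[-1,1]$.

*3) Failure of the decrease.* A plan starting in $\bar y\oplus8\mathbb B$ satisfies

$$\|z_{i+1}-\bar y\|\le\max\{\sigma,\|z_i-\bar y\|-\tfrac12\}.$$

For $i\ge16$ it therefore has $\|z_i-\bar y\|\le\sigma$, and hence $\ell(z_i)\ge\epsilon_y$. By (8),

$$h_N(x)\ge\lambda^{-N}\epsilon_y-\eta\qquad\text{for all }x\in\bar y\oplus4\mathbb B\text{ and }N\ge16. \tag{18}$$

Let $N$ belong to the block of $y$. Since $\lambda^{T-1}(\gamma+\eta)>\eta$, the right-hand side of (18) lies in $(0,\gamma]$. The plan with $z_0=y$ and $z_i=y+\epsilon_y\mathrm e_1$ for $i\ge1$ shows that (18) is an equality at $x=y$. Thus $y\in\mathcal D_N\setminus\mathcal S_N$. Every successor $f(y,u,0)=\bar y+u$ is covered by (18), so no input decreases $h_N$.

*4) Comparison with $M$.* The blocks contain $(\nu^n-1)T\ge\nu^nT/2$ horizons. From $\lambda\le\mu^2$ we obtain $L\le2T$. For $s=\lambda(\gamma+\eta)$, the set $\{\ell\le s\}$ lies in a cube of side $20(\nu-1)+8+2s$. Since $\nu\ge4s$, this cube is covered by $(41\nu)^n$ cubes of side $1/2\le\delta$. Hence $P(s)\le(41\nu)^n$ and $M\le2T(41\nu)^n$. ∎

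## 8 Conclusion

A positive invariance margin of the error tube can replace the terminal barrier function and the terminal controller of a robust PCBF. On a prescribed sublevel set, and outside an explicitly bounded number of horizons, the resulting scheme stabilises a safe set containing $\mathcal K\oplus\mathcal E$ and reaches it in finite time. Above an explicit horizon, one feasible plan suffices to recover and maintain the constraints, whatever the solver does afterwards. The examples show that the margin is needed and that the number of exceptional horizons is sharp up to a dimension-dependent factor. The general bounds can be very large, and identifying nonlinear classes with short guaranteed horizons remains open.
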